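\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\head}[1]{\par\medskip\textit{#1.}\textemdash}

\begin{document}
\title{Spectral Rigidity of Random-Phase Kicked Rotors in the Crossover Regime\\ and Failure of the Finite-Range Coulomb Gas Description}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite-range Coulomb gas (FRCG) models have been proposed as a description of all spectral fluctuations of the $N$-dimensional quantum kicked rotor with kick strength $\alpha$, the range being $d=\alpha^2/N$. We decide this question for rotors with independent uniform rotation phases, whose kick potential is the cosine or another normalized trigonometric polynomial. For every fixed $d>0$, in the limit $N\to\infty$ followed by $r\to\infty$, we prove the Altshuler--Shklovskii law $\Sigma^2(r)\sim 4\beta^{-1}\pi^{-3/2}\sqrt{r/d}$ for the number variance. Here $\beta=1$ if the potential has a reflection symmetry, and $\beta=2$ otherwise. It follows that no FRCG, whatever its fixed range and temperature, has the local statistics of these rotors. The proof expresses the form factor exactly through one reflection amplitude, and computes this amplitude by random Gaussian elimination with errors uniform in $N$.
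\end{abstract}
\maketitle

\textit{Introduction.}\textemdash The levels of a quantum chaotic system are expected to fluctuate like the eigenvalues of a classical random matrix \cite{BGS,Haake}. Localization of the eigenstates replaces this behavior by Poisson statistics. The standard models of the passage between the two are the quantum kicked rotor (QKR) and banded random matrices (BRM). Numerical and field-theoretic work shows that, in dimension $N$, the passage is governed by one parameter $d$. It equals $\alpha^2/N$ for a rotor of kick strength $\alpha$, and $b^2/N$ for a matrix of bandwidth $b$ \cite{Izr,Casati,FM}.

Dyson represented the classical ensembles as gases of logarithmically repelling charges \cite{Dyson}. If each charge repels only its $d$ nearest neighbors on either side, one obtains the finite-range Coulomb gas (FRCG) \cite{BGS2,PKP}. Pandey, Kumar and Puri proposed, on numerical evidence, that the FRCG of range $d$ gives all fluctuation measures of the QKR and of BRM at parameter $d$ \cite{PKP,PKP2}. The number variance would then grow linearly, as $r/(\beta d+1)$. An older prediction is different. The perturbation theory of Altshuler and Shklovskii \cite{AS} and its semiclassical counterpart \cite{AIS} give growth like $\sqrt r$ in a one-dimensional diffusive system. Neither calculation controls its error at fixed $d$, where the localization length is comparable to $N$.

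The closest rigorous results concern BRM. Erd\H os and Knowles proved the Altshuler--Shklovskii formulas on windows that contain a positive power of $N$ levels \cite{EK}. Wigner--Dyson statistics are known for $d\ge N^\epsilon$ \cite{YY}, and Poisson statistics for a Gaussian block model with $d\log N\to0$ \cite{FZ}. At fixed $d$, Ghosal and Remy constructed the limiting process of a complex Gaussian block model and found its limits as $d\to0$ and $d\to\infty$ \cite{GR}. Their main theorems do not give the number variance. These ensembles have of order $Nb$ random entries, whereas a rotor has only $N$ phases. Diffusion and delocalization with only diagonal disorder have recently been obtained for Anderson models \cite{And}, and localization for the rotor on the infinite lattice \cite{SW}. We know of no theorem on the level correlations of the rotor at fixed $d$.

In this Letter we prove the square-root law, with its exact coefficient, for every fixed $d>0$. We deduce that the rotor is not described by any FRCG. We work with the random-phase rotor, in which the pseudorandom rotation phases are replaced by independent ones, as is customary \cite{FGP}. The deterministic rotor and Hermitian BRM are not treated. The difficulty is that a window holds a bounded number of levels as $N\to\infty$, so the estimates cannot lose even a factor $\log N$.

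\head{Rotor and FRCG models} Let $V$ be a real trigonometric polynomial with least period $2\pi$, normalized by $\int_0^{2\pi}V'^2=\pi$. The standard example is $V=\cos$. In the momentum representation, with sites $x,y\in\mathbb Z_N$, the evolution operator is
\begin{equation}
U=DK,\qquad K_{xy}=\frac1N\sum_{j=0}^{N-1}e^{-i\alpha V(\varphi_0+2\pi j/N)}\,e^{-2\pi i(x-y)j/N},\qquad D=\mathrm{diag}(\omega_x).
\end{equation}
The $\omega_x$ are independent and uniform on the unit circle. They replace the phases $e^{-i(x^2/2-\gamma x)}$ of \cite{PKP}. The shift $\varphi_0$ is arbitrary and may depend on $N$. Throughout,
\[
\alpha^2/N\to d\in(0,\infty).
\]
We put $\beta=1$ if $V(\vartheta-\varphi)\equiv V(\varphi)$ for some $\vartheta$, and $\beta=2$ otherwise.

The FRCG with real parameters $\beta',d'\ge0$ consists of $N$ levels on a circle of length $N$, rotated uniformly at random. Its spacings, indexed cyclically, have the joint density \cite{PKP}
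\begin{equation}\label{frcg}
\text{const}\cdot\delta\Big(\sum_j s_j-N\Big)\prod_{j=1}^N\prod_{k=0}^{[d']}(s_j+\dots+s_{j+k})^{\beta'\Delta(k)},\qquad \Delta(k)=\min(1,d'-k).
\end{equation}

\head{Fluctuation measures and main results} Let $\mathcal N(r)$ be the number of levels in a fixed arc whose length is $r$ mean spacings. For the rotor let $\Sigma_N^2(r)$ be its variance. We encode the form factor $N^{-1}\E|\tr U^l|^2$ in a measure and its Laplace transform:
\begin{equation}
\mu_N=\sum_{l\ge1}\frac{\E|\tr U^l|^2}{lN}\,\delta_{l/N},\qquad \Phi_N(t)=\int e^{-t\tau}\mu_N(d\tau).
\end{equation}
The law of $U$ is invariant under multiplication by a scalar phase. Hence $\E\mathcal N(r)=r$, and Parseval's formula gives
\begin{equation}\label{parseval}
\Sigma_N^2(r)=\frac2{\pi^2}\int\frac{\sin^2\pi r\tau}{\tau}\,\mu_N(d\tau).
\end{equation}

\begin{theorem}\label{T1}
For the random-phase rotor above there are constants $C$ and $t_0$, depending only on $V$ and $d$, such that
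\begin{equation}\label{main}
\limsup_{N\to\infty}\Big|\Phi_N(t)-\frac{2}{\beta\sqrt{dt}}\Big|\le Ct^{-0.505}\qquad(t\ge t_0).
\end{equation}
Moreover,
\begin{equation}\label{AS}
\lim_{r\to\infty}\ \limsup_{N\to\infty}\Big|\frac{\Sigma_N^2(r)}{\sqrt r}-\frac{4}{\beta\pi^{3/2}\sqrt d}\Big|=0 .
\end{equation}
\end{theorem}

Equation (\ref{main}) is the Laplace-transformed statement that the form factor behaves as $(2/\beta)\sqrt{\tau/\pi d}$ at small $\tau=l/N$.

\begin{theorem}\label{T2}
Let $\Omega_r$ be the event $|\mathcal N(r)-r|\le r^{1/3}$. For the random-phase rotor above, and for the FRCG with any fixed $\beta',d'\ge0$,
\[
\lim_{r\to\infty}\liminf_{N\to\infty}\PP_{\rm rotor}(\Omega_r)=1,\qquad
\lim_{r\to\infty}\limsup_{N\to\infty}\PP_{\rm FRCG}(\Omega_r)=0 .
\]
\end{theorem}

Thus a single count in a long enough interval distinguishes the two spectra with probability close to one.

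We first reduce $\Phi_N$ to a reflection amplitude $Z$, obtained by closing the sites one at a time. On average, closing a site acts on the transition probabilities as a step of Gaussian elimination. We show that the deviations from this average stay small, and then compute $\E|Z|^2$. The idea of following a randomized elimination by a matrix martingale, normalized by the initial Laplacian, is due to Kyng and Sachdeva \cite{KS}.

Below, $C$ and $c$ are positive constants depending only on $V$ and $d$, and $N$ is large. We write $M[f]=\langle f,Mf\rangle$. Norms without a subscript are Euclidean or operator norms.

\head{Exact result for the form factor} Let $S$ be a contraction indexed by a finite set $O$, and let $x\in O$ with $|S_{xx}|<1$. To \emph{close} $x$ is to feed the output at $x$ back into the input at $x$, with phase $\omega_x$. The remaining sites then have the scattering matrix
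\begin{equation}\label{close}
S'_{ab}=S_{ab}+\zeta S_{ax}S_{xb},\qquad \zeta=\frac{\omega_x}{1-\omega_xS_{xx}},\qquad a,b\in O\setminus\{x\}.
\end{equation}
The input and output at $x$ have equal modulus. Therefore $\|S'\|\le\|S\|$, and $S'$ is unitary if $S$ is. The Schur complement formula gives $\det(1-DS)=(1-\omega_xS_{xx})\det(1-DS')$, with $D$ restricted to the relevant sites. This operation is well known for Haar matrices \cite{Ner}.

Let $t>0$ and $\rho=e^{-t/2N}$. Start from $S=\rho K$ and close the sites in a uniformly random order, independent of the phases. At \emph{stage} $m$ the set $O_m$ of open sites has $m$ elements. At stage $1$ the matrix is a number, which we call $Z(t)$.

\begin{lemma}\label{Lid}
For every unitary $K$ and every $t>0$,
\begin{equation}\label{id}
\Phi_N(t)=-\E\log\big(1-|Z(t)|^2\big),\qquad 1-|Z(2t)|^2\le2\big(1-|Z(t)|^2\big).
\end{equation}
\end{lemma}

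\begin{proof}
Let $F=\log\det(1-\rho U)=-\sum_l\rho^l\tr U^l/l$. The trace $\tr U^l$ is a homogeneous polynomial of degree $l$ in the phases. By Euler's identity and orthogonality, $\sum_x\E[\bar F\,\omega_x\partial_{\omega_x}F]=N\Phi_N(t)$.

Fix an order whose last site is $x$. Neither $Z$ nor $F-\log(1-\omega_xZ)$ depends on $\omega_x$. So the average of $\bar F\,\omega_x\partial_{\omega_x}F$ over $\omega_x$ is $\sum_{k\ge1}|Z|^{2k}/k$. The last site is uniform, and the identity follows.

For fixed phases and order, $Z$ is a holomorphic function of $\rho$ that maps the unit disc into itself. The pseudohyperbolic distance between $\rho$ and $\rho^2$ is $\rho/(1+\rho+\rho^2)\le1/3$. The Schwarz--Pick lemma gives the inequality.
\end{proof}

\head{Classical diffusion} The kick enters the proof only through the next lemma. Put
\[
\Pi_{xy}=|K_{xy}|^2,\qquad L_N=1-\rho^2\Pi,\qquad A=\tfrac12(L_N+L_N^T),\qquad \chi_x=e^{2\pi ix/N},
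\]
and $\hat f(k)=\sum_xf_x\chi_x^{-k}$ for $-N/2<k\le N/2$.

\begin{lemma}\label{Lcl}
There is $\kappa\in(0,1/2)$ such that the following hold for $1\le t\le N$.

(a) $\max\Pi_{xy}\le CN^{-\kappa}$ and $\|A^{-1/2}L_NA^{-1/2}\|\le C$. Also $\|L_N\chi\|_\infty+\|L_N^T\chi\|_\infty\le Ct/N$, so that $A[\chi]\le Ct$.

(b) $A^{-1}[f]\le\|f\|^2+C\sum_k|\hat f(k)|^2/(t+k^2)+CN^{-\kappa}\|f\|_1^2$.

(c) Every real $g$ is a sum $g^0+g^1$ of real vectors with
\[
\|g^1\|^2\le CA[g],\qquad |g^0_x|^2\le Ct^{-1/2}A[g],\qquad |g^0_x-g^0_y|^2\le C|\chi_x-\chi_y|A[g].
\]

(d) For fixed $t$, $N^{-1}\tr(L_N^{-1}-1)\to\sum_{k\in\mathbb Z}(t+\pi^2dk^2)^{-1}=(dt)^{-1/2}+O(1/t)$.

(e) If $\beta=2$, the matrix $(K_{xy}\overline{K_{yx}})$ has norm at most $CN^{-\kappa}$. If $\beta=1$, we may assume that $\|K-K^T\|_{\HS}\le C$.
\end{lemma}

\begin{proof}
Let $J$ be the degree of $V$ and $\kappa=1/(4J+2)$. For a nonconstant real trigonometric polynomial $W$ of degree at most $J$, the derivatives of orders $2,\dots,2J+1$ have no common zero. Compactness and van der Corput's lemma give
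\begin{equation}\label{vdc}
\Big|\int_0^{2\pi}e^{iW(\varphi)-il\varphi}d\varphi\Big|\le C\|W'\|_{L^2}^{-2\kappa}\qquad(l\in\mathbb Z).
\end{equation}
If $W=O(\alpha)$ and $|l|\le N/2$, the $N$-point Riemann sum differs from the integral by $O(e^{C\alpha-N/2})$, by a contour shift. This bounds $\Pi_{xy}$.

The matrix $\Pi$ is circulant. Its eigenvalue $\gamma_k$ on $\chi^k$ is the grid average of $e^{i\alpha(V(\varphi+2\pi k/N)-V(\varphi))}$. Taylor expansion gives
\[
\gamma_k=1-\pi^2\alpha^2k^2/N^2+O(|k|^3N^{-3/2}).
\]
Since the least period is $2\pi$, we have $\|V'(\cdot+s)-V'\|_{L^2}\ge c|s|$ for $|s|\le\pi$. Hence (\ref{vdc}) gives $|\gamma_k|\le C(k^2/N)^{-\kappa}$. If $k^2/N$ stays in a compact subset of $(0,\infty)$, then $\gamma_k$ is close to the mean of $e^{isV'}$ with $s=2\pi k\alpha/N$, whose modulus is less than one. Together these facts give
\[
c\min(1,k^2/N)\le1-\mathrm{Re}\,\gamma_k\le|1-\gamma_k|\le C\min(1,k^2/N),
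\]
and (a) follows.

The eigenvalues $a_k=1-\rho^2\mathrm{Re}\,\gamma_k$ of $A$ satisfy $Na_k\ge c(t+k^2)$ for $|k|\le\sqrt N$, and $a_k\ge c$ otherwise. Also $N^{-1}\sum_{|k|>\sqrt N}|\gamma_k|\le CN^{-\kappa}$. Inserting these bounds in $A^{-1}[f]-\|f\|^2=N^{-1}\sum_k(a_k^{-1}-1)|\hat f(k)|^2$ gives (b). With dominated convergence they also give (d). For (c), let $g^0$ consist of the modes $|k|\le\sqrt N$. Apply the Cauchy--Schwarz inequality, using $|\chi_x^k-\chi_y^k|\le\min(2,|k||\chi_x-\chi_y|)$.

The eigenvalues of $(K_{xy}\overline{K_{yx}})$ are grid averages of $e^{i\alpha(V(s-\varphi)-V(\varphi))}$ for various $s$. If $\beta=2$, the function $V(s-\cdot)-V$ has mean zero and is not identically zero for any $s$. So (\ref{vdc}) applies uniformly in $s$. Now let $\beta=1$. Shifting $\varphi_0$ by a multiple of $2\pi/N$ conjugates $U$ by a diagonal unitary, so we may take $|\varphi_0-\vartheta/2|\le\pi/N$. The symbols of $K$ and $K^T$ then differ by $O(\alpha/N)$, and $\|K-K^T\|_{\HS}^2\le C\alpha^2/N$.
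\end{proof}

\head{Closing one site} At a given stage put $p_{ab}=|S_{ab}|^2$ and $L=1-p$. The row and column sums of $p$ are at most $\rho^2$. A prime refers to the next stage, obtained by closing $x$. The averages of $\zeta$ and $\zeta^2$ over $\omega_x$ vanish, and that of $|\zeta|^2$ is $\nu=(1-p_{xx})^{-1}$. Thus $p'=\hat p+X$, where
\begin{equation}\label{X}
\hat p_{ab}=p_{ab}+\nu p_{ax}p_{xb},\qquad X_{ab}=2\,\mathrm{Re}\big(\zeta S_{ax}\overline{S_{ab}}S_{xb}\big)+(|\zeta|^2-\nu)p_{ax}p_{xb}.
\end{equation}
The matrix $1-\hat p$ is the Schur complement of $L$, and $X$ has mean zero over $\omega_x$. Matrices are extended by zero, and vectors are restricted or extended by zero, as needed.

For real $g$ define the local energy
\[
e_x(g)=\min_{s\in\mathbb R}\Big[\sum_{y\in O}p_{xy}(g_y-s)^2+\Big(1-\sum_{y\in O}p_{xy}\Big)s^2\Big],
\]
and define $e_x^*(g)$ in the same way with $p^T$. The choice $s=g_x$ shows that
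\begin{equation}\label{esum}
\sum_{x\in O}e_x(g)\le2L[g],\qquad\sum_{x\in O}e^*_x(g)\le2L[g].
\end{equation}

\begin{lemma}\label{Lone}
Suppose that $\max p_{ab}\le\lambda\le1/4$. Let $u$ and $v$ be the diagonal matrices with entries $S_{ax}$ and $S_{xa}$, $a\ne x$. For real vectors $f,g$ and real matrices $M_1,M_2$,
\begin{align}
|\langle f,Xg\rangle|^2&\le Ce_x^*(f)\,e_x(g),\label{X1}\\
|\tr(XM_1XM_2)|&\le C\|vM_1u\|_{\HS}\|vM_2u\|_{\HS},\label{X2}\\
\sum_{x\in O\setminus\{a\}}\sup_{\omega_x}|(Xg)_a|^2&\le C\lambda\|g\|_\infty^2 .\label{X3}
\end{align}
For $a,b\neq x$ put $W_x=p_{ax}(p^2)_{xb}+(p^2)_{ax}p_{xb}+\lambda p_{ax}p_{xb}$. Then
\begin{equation}\label{X4}
(p'^2)_{ab}\le(p^2)_{ab}+(\hat pX+X\hat p)_{ab}+CW_x .
\end{equation}
\end{lemma}

\begin{proof}
We have $|\zeta|\le2$ and $|\zeta|^2-\nu=O(\sqrt\lambda)$. By (\ref{X}), $X$ is the entrywise real part of $uBv$, where
\[
B_{ab}=2\zeta\overline{S_{ab}}+(|\zeta|^2-\nu)\overline{S_{ax}S_{xb}},\qquad\|B\|\le C.
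\]
This gives (\ref{X2}), and also $|\langle f,Xg\rangle|\le C\|uf\|\|vg\|$.

Apply the last inequality to a unitary dilation of $S$, with $f=g=0$ on the added sites. The dilation stays unitary when $x$ is closed, so its matrix $X$ has zero row and column sums. We may therefore subtract arbitrary constants from $f$ and $g$. This gives (\ref{X1}).

From (\ref{X}),
\[
|(Xg)_a|\le C\sqrt\lambda\,\big(|(S\,\mathrm{diag}(g)\,S^*)_{xa}|+|S_{ax}|\,\|g\|_\infty\big).
\]
Squaring and summing over $x$ gives (\ref{X3}).

For (\ref{X4}) put $\sigma_y=p_{ax}p_{xy}$ and $\tilde\sigma_y=p_{yx}p_{xb}$. Then $|X_{ay}|^2\le C\sigma_y(p_{ay}+\sigma_y)$ and $|X_{yb}|^2\le C\tilde\sigma_y(p_{yb}+\tilde\sigma_y)$. Regrouping the four factors gives
\[
|X_{ay}X_{yb}|\le C\sigma_y(p_{yb}+\tilde\sigma_y)+C\tilde\sigma_y(p_{ay}+\sigma_y).
\]
Summing over $y$ gives $|(X^2)_{ab}|\le CW_x$. Direct expansion gives $(\hat p^2)_{ab}\le(p^2)_{ab}+CW_x$.
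\end{proof}

\head{Closing all sites} Let $t_0\le t\le N$, with $t_0$ large. To stage $m$ we attach the scale and the threshold
\[
n=n_m=\min\big(\max(m,t),N^\kappa\big),\qquad\lambda=n^{-0.498}.
\]
We have $\max(m,t)\le n^{1/\kappa}$. Splitting the sum at $j=t$ and $j=N^\kappa$ shows that, for fixed $a>0$,
\begin{equation}\label{sum}
\sum_{j=m}^N n_j^{-a}/j\le Cn_m^{-a}\log n_m .
\end{equation}
Let $\E_j$ denote expectation given the history up to stage $j$. It averages over a uniform site $x\in O_j$ and its phase. The following bound involves $\log n$ in place of $\log N$.

\begin{lemma}\label{Lconc}
Fix $a>0$. For $m<j\le N$ let $Y_j$ be determined by the history up to stage $j-1$. Suppose that $Y_j=BM_jB$, where $B$ is a fixed real symmetric matrix and $M_j$ is supported on $O_j\times O_j$. Suppose also that
\[
\|Y_j\|\le Cn_j^{-a},\qquad\|\E_jY_j^*Y_j\|+\|\E_jY_jY_j^*\|\le Cn_j^{-2a}/j .
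\]
Then, outside an event of probability $Cn_m^{-10}m^{-2}$,
\[
\Big\|\sum_{j>m}(Y_j-\E_jY_j)\Big\|\le Cn_m^{-a}\log^2n_m .
\]
The conclusion also holds simultaneously for a family of scalar sequences with these bounds, indexed by pairs of sites, if each vanishes unless both of its sites lie in $O_j$.
\end{lemma}

\begin{proof}
We use the matrix Freedman inequality \cite{Tropp}. Suppose that a $k\times k$ martingale starts at zero, has differences of norm at most $b$, and has both predictable quadratic variations of norm at most $b^2$. Then its norm exceeds $sb$ with probability at most $2k\exp[-s^2/(2+2s/3)]$.

Split the sum into blocks $\ell<j\le\ell'=\min(2\ell,N)$, with $\ell=m,2m,4m,\dots$. Given the history up to stage $\ell'$, the matrices of the block act in a fixed space of dimension at most $2\ell$. In the scalar case at most $4\ell^2$ sequences are nonzero in the block. Take $b=Cn_\ell^{-a}$, and let $s$ be a large multiple of $\log n_\ell$. Since $\ell\le n_\ell^{1/\kappa}$, the block contributes at most $Cn_\ell^{-a}\log n_\ell$ outside probability $n_\ell^{-10}\ell^{-2}$. Now sum over the blocks as in (\ref{sum}).
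\end{proof}

Let $X_j$ be the matrix (\ref{X}) of the step from stage $j$ to stage $j-1$. Define the $N\times N$ matrix
\[
\mathcal L=\mathcal L_m=L_N-\sum_{j>m}X_j .
\]
Since $X_j$ is supported on $O_{j-1}\times O_{j-1}$, induction shows that the Schur complement of $\mathcal L$ onto $O_m$ is $L$. The pivots are the positive numbers $1-p_{xx}$. In particular, $L^{-1}$ is the restriction of $\mathcal L^{-1}$ to $O_m$.

We call stage $m$ \emph{good} if the following five conditions hold.
\begin{itemize}
\item[(G1)] $\max p_{ab}\le\lambda$.
\item[(G2)] $\max(p^2)_{ab}\le n^{-0.499}$.
\item[(G3)] $\|L\chi\|_\infty$ and $\|L^T\chi\|_\infty$ are at most $\sqrt t\,n^{-0.24}$.
\item[(G4)] $\|A^{-1/2}(\mathcal L-L_N)A^{-1/2}\|\le n^{-0.02}$.
\item[(G5)] If $m>t$, each arc of a fixed partition of $\mathbb Z_N$ into $[\sqrt m]$ nearly equal arcs contains at least $\sqrt m/4$ open sites.
\end{itemize}

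\begin{lemma}\label{Lgood}
At a good stage, for all real $g$ on $\mathbb Z_N$ and all open sites $x,a,b$,
\begin{gather}
(1-n^{-0.02})\min\{A[f]:f=g\text{ on }O_m\}\le L[g]\le CA[g],\label{comp}\\
e_x(g)+e_x^*(g)\le R\,A[g],\qquad R=C\min\big(n^{-0.08},\lambda+t^{-1/2}\big),\label{lev}\\
(p^3)_{ab}\le Cn^{-1/2}.\label{p3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\tilde g$ agree with $g$ on $O_m$ and satisfy $\mathcal L\tilde g=0$ elsewhere. Then $L[g]=\mathcal L[\tilde g]=\langle g,\mathcal L\tilde g\rangle$. By (G4), the middle expression is at least $(1-n^{-0.02})A[\tilde g]$. By (G4) and Lemma \ref{Lcl}(a), the last is at most $C(A[g]A[\tilde g])^{1/2}$. These two bounds give (\ref{comp}).

By (G3),
\[
\Big(1-\sum_yp_{xy}\Big)+\frac12\sum_yp_{xy}|\chi_x-\chi_y|^2=\mathrm{Re}\,\bar\chi_x(L\chi)_x\le\sqrt t\,n^{-0.24}.
\]
Take $s=g^0_x$ in the definition of $e_x(g)$. Lemma \ref{Lcl}(c), (G1) and the Cauchy--Schwarz inequality give
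\[
e_x(g)\le C\big[\lambda+\min(t^{-1/2},t^{1/4}n^{-0.12})\big]A[g].
\]
The minimum is at most $n^{-0.08}$. The same argument applies to $e_x^*$, and (\ref{lev}) follows.

For (\ref{p3}) let $w_y=p_{ay}+p_{yb}$. Then $\|w\|_1\le2$, $\|w\|^2\le4\lambda$, and
\[
(p^3)_{ab}\le p[w]=\|w\|^2-L[w].
\]
If $m\le t$, put $w^0=0$. If $m>t$, let $w^0$ be obtained by averaging $w$ over the open sites of each arc in (G5). In both cases $\|w^0\|^2\le Cn^{-1/2}$. The vector $f=w-w^0$ is supported on $O_m$, and $\langle f,w\rangle=\|f\|^2=\|w\|^2-\|w^0\|^2$.

If $m>t$, then $f$ sums to zero on each arc, so $|\hat f(k)|\le C\min(1,|k|/\sqrt m)$. In both cases, therefore, Lemma \ref{Lcl}(b) gives $A^{-1}[f]\le\|f\|^2+Cn^{-1/2}$. Every extension $\tilde w$ of $w$ to $\mathbb Z_N$ now satisfies
\[
A[\tilde w]\ge2\langle f,w\rangle-A^{-1}[f]\ge\|w\|^2-Cn^{-1/2}.
\]
By (\ref{comp}), $p[w]\le4\lambda n^{-0.02}+Cn^{-1/2}\le Cn^{-1/2}$.
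\end{proof}

\begin{proposition}\label{Pgood}
For $t_0\le t\le N$, all stages are good with probability at least $1-Cn_1^{-10}$. In particular,
\begin{equation}\label{Z4}
\E|Z(t)|^4\le C\min(t,N^\kappa)^{-0.9}.
\end{equation}
\end{proposition}

\begin{proof}
Stage $N$ is good by Lemma \ref{Lcl}(a). It suffices to show that $m$ is the first bad stage with probability at most $Cn_m^{-10}m^{-2}$. We set all increments to zero once a bad stage has occurred. The increments of an entry are also set to zero from the step that closes one of its sites. In each bound on an increment, $n$ and $\lambda$ refer to the current stage $j$. All the scales $n$ are large.

(G1). The increment $\zeta S_{ax}S_{xb}$ of $S_{ab}$ has mean zero and modulus at most $2\lambda$. Its second moment is at most $4(p^2)_{ab}/j\le4n^{-0.499}/j$. Lemma \ref{Lconc} gives, at stage $m$,
\[
|S_{ab}|\le CN^{-\kappa/2}+Cn_m^{-0.2495}\log^2n_m\le n_m^{-0.249}.
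\]

(G2). By (\ref{X4}), the increment of $(p^2)_{ab}$ is at most $Y=(\hat pX+X\hat p)_{ab}+CW_x$. We have $W_x\le3\lambda^2$, and by (\ref{p3}),
\[
\sum_xW_x\le2(p^3)_{ab}+\lambda^2\le Cn^{-1/2}.
\]
Hence $\E_jY\le Cn^{-1/2}/j$. Next, $(X\hat p)_{ab}=(Xp_{\cdot b})_a+\nu(Xp_{\cdot x})_a\,p_{xb}$. By (\ref{X3}), the squares of the first term have sum $O(\lambda^3)$ over $x$, and the second term is $O(\lambda^{3/2}p_{xb})$. The entry $(\hat pX)_{ab}$ is treated by transposition, which commutes with (\ref{close}). Thus $|Y|\le C\lambda^{3/2}$ and $\E_jY^2\le C\lambda^3/j$. Lemma \ref{Lconc} and (\ref{sum}) give, at stage $m$,
\[
(p^2)_{ab}\le CN^{-\kappa}+Cn_m^{-1/2}\log n_m+Cn_m^{-0.747}\log^2n_m\le n_m^{-0.499}.
\]

(G3). The increment of $(L\chi)_a$ is $Y=\nu p_{ax}(L\chi)_x-(X\chi)_a$. By (\ref{X3}) and $\|L\chi\|_\infty\le2$, we have $|Y|\le C\sqrt\lambda$ and $\E_j|Y|^2\le C\lambda/j$. Since $\|p\|\le1$, every real $g$ satisfies $\|Lg\|^2\le2L[g]$. Applying this and (\ref{comp}) to the real and imaginary parts of $\chi$ gives $\|L\chi\|^2\le Ct$. Therefore
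\[
|\E_jY|\le C\|p_{a\cdot}\|\,\|L\chi\|/j\le C\sqrt{\lambda t}/j .
\]
At stage $m$ we obtain $|(L\chi)_a|\le Ct/N+C\sqrt t\,n_m^{-0.249}\log^2n_m\le\sqrt t\,n_m^{-0.24}$. The same holds for $L^T$.

(G4). The increment is $-Y$, where $Y=A^{-1/2}XA^{-1/2}$ has mean zero. By (\ref{X1}) and (\ref{lev}),
\begin{equation}\label{AX}
\|A^{-1/2}Xg\|^2\le CR\,e_x(g),\qquad\|A^{-1/2}X^Tg\|^2\le CR\,e^*_x(g).
\end{equation}
A second use of (\ref{lev}) gives $\|Y\|\le CR$. Averaging (\ref{AX}) over $x$, and using (\ref{esum}) and (\ref{comp}), bounds $\|\E_jY^TY\|$ and $\|\E_jYY^T\|$ by $CR/j$. Lemma \ref{Lconc} bounds the sum of the increments by $Cn_m^{-0.04}\log^2n_m\le n_m^{-0.02}$.

(G5). The set $O_m$ is a uniform subset of size $m$, and each arc contains on average at least $\sqrt m/2$ of its sites. By the Chernoff bound for sampling without replacement, the failure probability is at most $\sqrt m\,e^{-c\sqrt m}$. This suffices, since $n_m\le m$ for $m>t$.

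Summing over $m$ proves the first claim. Condition (G1) at stage $1$ gives (\ref{Z4}).
\end{proof}

\head{Mean reflection probability} We now fix $t\ge t_0$ and take $N$ large in terms of $t$, with $N^\kappa\ge t^{20}$. Put $\Lambda=t^{-0.498}$, so that $\lambda\le\Lambda$ and $R\le C\Lambda$ at every stage. We write $\simeq$ for equality up to $O(t^{-0.505})$. Our aim is
\begin{equation}\label{Z2}
\E|Z(t)|^2\simeq\frac2{\beta\sqrt{dt}} .
\end{equation}
Let $\mathcal G_m$ be the event that stages $N,\dots,m$ are good. If $Y_m$ is a quantity attached to the step from stage $m$ to stage $m-1$, we put
\[
\av{Y}=\sum_{m=2}^N\frac1{m-1}\E[1_{\mathcal G_m}Y_m].
\]
By (\ref{sum}), $\av{n^{-a}}\le Ct^{-a}\log t$. The interference of time-reversed paths is described by the Hermitian matrix
\[
q_{ab}=S_{ab}\overline{S_{ba}}.
\]
It satisfies $\sum_b|q_{ab}|\le1$, and $|q_{ab}|\le\lambda$ at a good stage.

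\begin{lemma}\label{Lthree}
With $x$ the site being closed,
\begin{align}
\E|Z|^2&\simeq(dt)^{-1/2}+\av{\tr X^2},\label{A1}\\
\E|Z|^2&\simeq2\av{(p^3)_{xx}}+\av{\tr X^2},\label{A2}\\
\av{\tr X^2}&\simeq2\av{(q^3)_{xx}}.\label{A3}
\end{align}
\end{lemma}

\begin{proof}
Let $\Gamma=L^{-1}$ and $h=\Gamma-1=p+p\Gamma p$. At a good stage, and also one step later, the norm in (G4) is at most $1/2$ and the entries of $p$ are at most $2\Lambda$. The symmetric part of $A^{-1/2}\mathcal LA^{-1/2}$ is then at least $1/2$, so
\begin{equation}\label{Gam}
|\langle f,\Gamma g\rangle|\le2\|A^{-1/2}f\|\,\|A^{-1/2}g\|.
\end{equation}
With Lemma \ref{Lcl}(b), this bounds all entries of $h$ and $h'$ by $C\Lambda$.

We follow $H_m=m^{-1}\tr h$ until the first bad stage, or until stage $1$ if there is none. Its initial value is $\simeq(dt)^{-1/2}$ by Lemma \ref{Lcl}(d). If all stages are good, its final value is $|Z|^2/(1-|Z|^2)$. So the mean final value is $\E|Z|^2+O(\Lambda^2)$.

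The matrix $\hat\Gamma=(1-\hat p)^{-1}=1+\hat h$ is the restriction of $\Gamma$ to $O_m\setminus\{x\}$, and
\[
\Gamma'=\hat\Gamma+\hat\Gamma X\hat\Gamma+\hat\Gamma X\Gamma'X\hat\Gamma .
\]
Since $x$ is uniform and $X$ has mean zero over $\omega_x$,
\[
(m-1)\,\E_m(H_{m-1}-H_m)=\E_m\tr(\hat\Gamma X\Gamma'X\hat\Gamma).
\]
For $f$ and $g$ determined at stage $m$, Eqs.~(\ref{Gam}), (\ref{AX}) and (\ref{esum}) give
\begin{equation}\label{second}
\E_m|\langle f,X\Gamma'Xg\rangle|\le CR\,\big(L[f]L[g]\big)^{1/2}/m .
\end{equation}
If $f$ and $g$ are row $a$ and column $a$ of $\Gamma$, then $L[f]=L[g]=\Gamma_{aa}\le C$. Summing over $a$ gives $\E_m|\tr(\hat\Gamma X\Gamma'X\hat\Gamma)|\le Cn^{-0.08}$. If they are row $a$ and column $a$ of $h$, then $L[f],L[g]\le C\Lambda$, because $Lh=hL=p$. This gives $\E_m|\tr(\hat hX\Gamma'X\hat h)|\le C\Lambda^2$.

The rest of $\tr(\hat\Gamma X\Gamma'X\hat\Gamma)$ is $\tr[X(1+h')X(1+2\hat h)]$. We have $\|vu\|_{\HS}^2\le\lambda$, and $\|vMu\|_{\HS}\le C\Lambda$ for $M=\hat h$ or $h'$. By (\ref{X2}) this trace equals $\tr X^2+O(\Lambda^{3/2})$, and $|\tr X^2|\le C\lambda$. Altogether,
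\[
(m-1)\,\E_m(H_{m-1}-H_m)=\E_m\tr X^2+O\big(\min(\Lambda^{3/2},n^{-0.08})\big).
\]
Use the first error bound for $m\le t^{20}$ and the second for $m>t^{20}$. The total error is $O(\Lambda^{3/2}\log t)$, which proves (\ref{A1}).

For (\ref{A2}) we follow $m^{-1}\tr(p+p^2)$ in the same way. Its initial value is $O(N^{-\kappa})$, and its mean final value is $\E|Z|^2+O(\Lambda^2)$. The average of $\tr(p'+p'^2)$ over $\omega_x$ is that of $\tr(\hat p+\hat p^2)+\tr X^2$. Expanding (\ref{X}), with $\nu=1+O(\lambda)$, gives
\[
\tr(\hat p+\hat p^2)=\sum_{a\ne x}(p+p^2)_{aa}+2(p^3)_{xx}+O(\lambda^2).
\]
Here the term $\sum_{a\neq x}p_{ax}p_{xa}$ gained by $\tr\hat p$ cancels the same term lost by $\tr\hat p^2$. This proves (\ref{A2}).

Finally, the terms of $\tr X^2$ that contain $|\zeta|^2-\nu$ are $O(\lambda^{3/2})$, by the proof of (\ref{X2}). The average of the other terms over $\omega_x$ is
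\[
2\nu\,\mathrm{Re}\sum_{a,b\ne x}q_{xb}q_{ba}q_{ax}=2(q^3)_{xx}+O(\lambda^2).
\]
This proves (\ref{A3}).
\end{proof}

Equations (\ref{A1}) and (\ref{A2}) give $2\av{(p^3)_{xx}}\simeq(dt)^{-1/2}$. To prove (\ref{Z2}), it remains to show that
\begin{equation}\label{coop}
\av{(q^3)_{xx}}\simeq0\quad(\beta=2),\qquad\av{(q^3)_{xx}}\simeq\av{(p^3)_{xx}}\quad(\beta=1).
\end{equation}

\head{The two symmetry classes} By (\ref{close}), $q'_{ab}=q_{ab}+\nu q_{ax}q_{xb}+\tilde X_{ab}$, where
\[
\tilde X_{ab}=\big[\zeta uS^*v+(\zeta uS^*v)^*\big]_{ab}+(|\zeta|^2-\nu)q_{ax}q_{xb}
\]
is Hermitian and has mean zero over $\omega_x$. Note that $q_{xx}=p_{xx}$. Let $q_N$ be the initial value of $q$. As before, $1-q$ is the Schur complement onto $O_m$ of the Hermitian matrix
\[
\mathcal Q=1-q_N-\sum_{j>m}\tilde X_j,
\]
and the pivots are positive.

Let $\beta=2$. At a good stage, $\|\tilde Xg\|^2\le C\lambda(\|ug\|^2+\|vg\|^2)$ for all $g$. Hence $\|\tilde X\|\le C\lambda$ and $\|\E_j\tilde X^2\|\le C\lambda/j$. By Lemmas \ref{Lcl}(e) and \ref{Lconc}, we have $\|\mathcal Q-1\|\le n^{-0.2}$ on $\mathcal G_m$, outside an event of probability $Cn^{-10}$. Since $(1-q)^{-1}$ is a restriction of $\mathcal Q^{-1}$, this implies $\|q\|\le n^{-0.2}$. Then
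\[
|\E_m(q^3)_{xx}|\le\|q\|\,m^{-1}\tr q^2\le n^{-0.2}\lambda ,
\]
which proves the first relation in (\ref{coop}).

Let $\beta=1$. If $K$ is symmetric, then $q=p$ and there is nothing to prove. For general $\varphi_0$ we show that $S$ stays nearly symmetric. For real $g$,
\begin{equation}\label{pq}
(1-q)[g]=L[g]+\frac12\sum_{a,b}g_ag_b|S_{ab}-S_{ba}|^2 .
\end{equation}
Let $g$ minimize $A[g]$ subject to $g=1$ on $O_m$. Truncation to $[0,1]$ does not increase $A[g]$, so $0\le g\le1$. Also $A[g]\le A[1_{O_m}]\le m$. The pivots of $\mathcal Q$ are positive, so $(1-q)[1]\le\mathcal Q[g]$ at stage $m$.

Given the order of closing, $g$ is fixed and each $\tilde X_j$ has mean zero. Using (\ref{pq}) at stage $N$ and Lemma \ref{Lcl}(e), we obtain
\[
\E\,(1-q)[1]\le\E\,(1-q_N)[g]\le\E A[g]+C.
\]
On the other hand, $L[1]\ge0$ always, and $L[1]\ge(1-t^{-0.02})A[g]$ on $\mathcal G_m$ by (\ref{comp}). Subtracting, and using (\ref{pq}) at stage $m$ with Proposition \ref{Pgood}, we find
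\[
\E\|S-S^T\|_{\HS}^2\le C+Cm\,t^{-0.02}.
\]
At a good stage the entries of $p^2$, $pq$ and $q^2$ have modulus at most $\lambda$. Therefore
\[
|\tr q^3-\tr p^3|\le3\lambda\sum_{a,b}|q_{ab}-p_{ab}|\le3\lambda\|S\|_{\HS}\|S-S^T\|_{\HS}.
\]
Since $\|S\|_{\HS}\le\min(\sqrt m,m\sqrt\lambda)$, we get
\[
m^{-1}\E\big[1_{\mathcal G_m}|\tr q^3-\tr p^3|\big]\le C\lambda\big(\sqrt\lambda+t^{-0.01}\big).
\]
By (\ref{sum}), the two sides of the second relation in (\ref{coop}) differ by $O(t^{-0.508}\log t)$. This completes the proof of (\ref{Z2}).

\head{Number variance of the rotor} We now prove Theorem \ref{T1}. The logarithm in (\ref{id}) is unbounded, so rare values of $Z$ need care. Put $\Psi(z)=-\log(1-|z|^2)-|z|^2\ge0$. Then
\[
\Psi(Z(t))\le\Psi(Z(2t))+C|Z(t)|^4 .
\]
For $|Z(t)|\le1/2$ this is clear, and otherwise it follows from the inequality in (\ref{id}). Iterate until the parameter lies in $(N/2,N]$. There $|Z|\le e^{-1/4}$, so that $\Psi(Z)\le C|Z|^4$. By (\ref{Z4}),
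\[
\E\Psi(Z(t))\le Ct^{-0.9}+CN^{-0.9\kappa}\log N .
\]
With (\ref{id}) and (\ref{Z2}), this proves (\ref{main}).

Lemma \ref{Lid} also gives $\Phi_N(t)-\Phi_N(2t)\le\log2$ for all $t>0$. Hence $\mu_N[\tau,2\tau]\le C$ for all $\tau>0$. Together with (\ref{main}) at $t=t_0$, this shows that every subsequence of $\mu_N$ has a further subsequence that converges vaguely on $[0,\infty)$. Along it, the Laplace transforms and the integrals (\ref{parseval}) converge. Every limit $\mu$ satisfies the bound (\ref{main}) and $\mu[\tau,2\tau]\le C$, with the same constants. Consequently $\mu[0,\tau]\le C\sqrt\tau$ for all $\tau$.

Consider the rescaled measures $\mu^{(r)}(I)=\sqrt r\,\mu(I/r)$. As $r\to\infty$, their Laplace transforms converge to $2/(\beta\sqrt{dt})$, even if the limit $\mu$ is allowed to depend on $r$. By the continuity theorem they converge vaguely to $(2/\beta)(\pi d\,\tau)^{-1/2}\,\mathrm d\tau$. The bound $\mu^{(r)}[0,\tau]\le C\sqrt\tau$ controls the tail of the integral (\ref{parseval}). Dividing that integral by $\sqrt r$, we obtain
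\[
\frac2{\pi^2}\int\frac{\sin^2\pi\tau}\tau\,\mu^{(r)}(\mathrm d\tau)\longrightarrow\frac4{\beta\pi^{5/2}\sqrt d}\int_0^\infty\frac{\sin^2\pi\tau}{\tau^{3/2}}\,\mathrm d\tau=\frac4{\beta\pi^{3/2}\sqrt d}.
\]
This proves (\ref{AS}). \qed

\head{Comparison with FRCG} We now prove Theorem \ref{T2}. For the rotor it follows from (\ref{AS}) and Chebyshev's inequality. For the gas, the linear growth of the variance was derived in \cite{BGS2,PKP}. We need a statement about the distribution, and a scaling argument supplies it. In this section the constants depend on $\beta'$ and $d'$.

Put $\xi=\beta'd'+1$, and replace the $\delta$-function in (\ref{frcg}) by $e^{-\xi\sum s_j}$. By homogeneity, $\sum s_j$ then has a gamma law with mean $N$ and variance $N/\xi$, and is independent of the ratios of the spacings. Multiplying all spacings by $N/\sum s_j$, which tends to one, restores (\ref{frcg}).

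Let $T_k=s_1+\dots+s_k$, with $k\le N/2$. In the normalization integral, multiply $s_1,\dots,s_k$ by $e^y$. The Jacobian and the factors that involve only these spacings contribute $e^{\xi ky+O(|y|)}$. Boundedly many other sums $s_j+\dots+s_{j'}$ change, each by a factor between $1$ and $e^y$. Thus, uniformly in $N$ and $k$,
\[
\E\exp[-\xi(e^y-1)T_k]=\exp[-\xi ky+O(|y|)].
\]
Taking $y$ of order $k^{-1/2}$ shows that $(T_k-k)\sqrt{\xi/k}$ is asymptotically standard normal. Taking $k=1$ shows that $\E s_1^2\le C$. Both facts pass to (\ref{frcg}) as $N\to\infty$.

Put $k_\pm=[r]\pm[3r^{1/3}]$, and label by $s_0$ the spacing that contains the left end of the arc. For large $r$, the event $\Omega_r$ implies $T_{k_-}\le r\le s_0+T_{k_+}$, and hence
\[
|T_{k_-}-r|\le s_0+T_{k_+}-T_{k_-}.
\]
Under (\ref{frcg}) the right side has mean $O(r^{1/3})$, while $T_{k_-}$ is asymptotically Gaussian on the scale $\sqrt r$. So the probability of this inequality tends to zero as $N\to\infty$ and then $r\to\infty$. Our labeling weights the law (\ref{frcg}) by $s_0$. Since $\E s_0^2\le C$, the Cauchy--Schwarz inequality shows that the weighted probability also tends to zero. \qed

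\head{Conclusion} We have determined the leading long-range number variance of the random-phase kicked rotor at every point of the crossover. The level compressibility $\lim\Sigma^2(r)/r$ is zero for every $d>0$, however small, whereas the FRCG gives $1/(\beta d+1)$. No adjustment of the range or the temperature removes the discrepancy. The FRCG may still be a useful approximation over a few level spacings. Some condition on the kick is needed, since a discontinuous kick with random phases can give semi-Poisson statistics \cite{BS}. We have not proved that the local process of the rotor converges; our bounds hold along all subsequences. The corresponding statements for the deterministic phases and for Hermitian BRM are not addressed here.

\end{document}
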